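\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\so}{\mathbb{SO}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\vbx}{\vec{\mathbf{x}}}
\newcommand{\vby}{\vec{\mathbf{y}}}
\newcommand{\ce}{\mathcal{E}}
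\newcommand{\cl}{\mathcal{L}}

\title{Adversarial Examples in Every Threat Model via\\ Isoperimetric Inequalities for Arbitrary Shapes on $\so(d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of imperceptible perturbations fool every balanced, rotation invariant random classifier. The answer depends on a single parameter, the normalized Gaussian width $\omega$ of the set. A rotation invariant network with odd activations, of any depth and width, withstands the adversary with probability at most $2\Phi(-\omega)+o(1)$, and a random linear classifier attains this bound. The same parameter controls networks trained by gradient descent on isotropic tasks, as well as random convolutional ReLU networks. The proofs rest on new isoperimetric inequalities on $\so(d)$ in which the ball is replaced by an arbitrary set. We also obtain nearly optimal $\ell^\infty$ adversarial examples for odd networks of any depth whose first layer is convolutional.
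\end{abstract}

\section{Introduction}
Since their discovery by Szegedy et al.~\cite{szegedy}, adversarial examples have been found under a remarkable variety of restrictions on the adversary. It may change every pixel by a tiny amount \cite{goodfellow}, change a few pixels \cite{su}, overwrite a small patch \cite{brown}, or slightly deform the image \cite{xiao}. A sequence of papers explains the phenomenon by proving that it is already present in random networks. Daniely and Schacham \cite{ds} treated fully connected ReLU networks of decreasing width, and the assumptions on the architecture were then relaxed in \cite{bubeck,bartlett,mw}. Daniely \cite{daniely} observed that what matters is symmetry. The law of a random network is invariant under rotations of the input, so the isoperimetric inequality on $\so(d)$ produces adversarial examples, even for convolutional networks and, if the activations are odd, at any depth. Daniely and Mehalel \cite{dm} later reached the optimal distance for smooth convolutional networks of constant depth. In all of these results the adversary picks a point in a Euclidean ball.

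We ask what happens when the adversary picks a point in an {\em arbitrary} set $T$, possibly finite and with no structure. We show that symmetry still decides the matter, and that the relevant size of $T$ is its Gaussian width. If the width is much larger than the norm of the input, then every balanced and rotation invariant random classifier is fooled with high probability. When the perturbations are imperceptible we find the optimal bound, including the constant: no invariant odd network, in any such threat model, is asymptotically more robust than a random linear classifier. Goodfellow et al.~\cite{goodfellow} attributed adversarial examples to the nearly linear behavior of networks. Our result says that, under rotation invariance, no amount of nonlinearity helps.

Since only symmetry is used, the results also apply after training, to any rotation equivariant algorithm on any randomly oriented task with spherical inputs. We then turn to convolutional networks. We prove the Gaussian width criterion for convolutional ReLU networks of constant depth, and we strengthen the depth-free theorem of \cite{daniely} from $\ell^2$ to $\ell^\infty$. Like that of \cite{daniely}, our arguments prove existence and do not supply an attack.

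\subsection{Related Work}
Less is known about non-Euclidean adversaries. For infinitely wide random networks, De Palma, Kiani and Lloyd bound from below the distance to the decision boundary in Hamming distance \cite{dkl19} and in the $\ell^p$ norms \cite{dkl21}. Shamir et al.~\cite{shamir} construct sparse perturbations of unbounded magnitude, and Dohmatob et al.~\cite{dgg} study subspace attacks on classifiers with slowly varying gradients. Concentration of the data distribution yields adversarial examples for balls of specific metrics \cite{gilmer,mdm,shafahi}. Trained networks of depth two are studied in \cite{vardi,melamed}.

The closest mathematical result is Neeman's extension \cite{neeman} of Borell's noise stability theorem \cite{borell}: among sets of given Gaussian measures, parallel half-spaces maximize the probability that positively correlated Gaussian vectors fall in their respective sets. For an untrained odd network whose first layer is {\em Gaussian}, Theorem \ref{thm:sharp} below can be deduced from \cite{neeman}. That route is closed for orthogonal initialization and for trained networks, where the only randomness at our disposal is a Haar rotation. For rotations the exact analogue of Neeman's theorem is false, already for two points on $\sphere^2$ \cite{globe}. Intersections of a given set with a randomly rotated subsphere or cap are studied in \cite{kr,bow}.

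We use heat flow interpolation in the manner of \cite{bl,mn,neeman}, and the soft maximum as in \cite{chatterjee}. The pointwise inequality that drives the Gaussian proofs fails on $\so(d)$, and our main technical work is to replace it. Lemma \ref{lem:poincare} can be read as a strong convexity estimate for the Kantorovich functional; see \cite{delalande} for estimates of this kind on compact domains.

\section{Setting}

\subsubsection*{Notation}
The Euclidean and Frobenius norms are written $\|\cdot\|$. For $\vbx=(\bx_1,\ldots,\bx_n)\in(\reals^d)^n$, regarded as a $d\times n$ matrix, $\|\vbx\|_\spec$ is the spectral norm and $\|\vbx\|_\infty$ is the largest absolute value of an entry. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $\bg$ is a standard Gaussian vector. The Haar probability measure on $\so(d)$ is $\mu$, and $U$ is a random matrix with law $\mu$. Subsets of $\sphere^{d-1}$ are measured by the uniform probability measure. The letters $c,C$ denote positive constants, universal unless stated otherwise. Except in Theorem \ref{thm:relu} we assume $d\ge3$.

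\subsubsection*{Random Networks}
We follow the terminology of \cite{daniely}. A {\em convolutional layer} with kernel size $k$, stride $s$ dividing $n-k$, $d_1$ input channels and $d_2$ output channels is given by a $d_2\times d_1k$ matrix $W$ and a continuous activation $\sigma$. It applies $\by\mapsto\sigma(W\by)$ to each window $(\bx_{is+1},\ldots,\bx_{is+k})$, $0\le i\le\frac{n-k}{s}$, of its input $\vbx\in(\reals^{d_1})^n$. The layer is {\em fully connected} if $k=n$. A {\em network} is a composition of layers, and it is {\em odd} if all its activations are odd. A random $W$ is {\em regular} if $WQ$ has the law of $W$ for every orthogonal $Q$, and {\em Xavier} if its entries are i.i.d. $N(0,\frac1{d_1k})$. A random network {\em has a regular first layer} if its first matrix is regular and independent of the other layers.

\subsubsection*{Invariant and Balanced Functions}
Let $\so(d)$ act on $(\reals^d)^n$ by $V\vbx=(V\bx_1,\ldots,V\bx_n)$. A random continuous function $f:(\reals^d)^n\to\reals$ is {\em invariant} if $f(V\,\cdot)$ has the law of $f$ for every $V\in\so(d)$. A network with a regular first layer is invariant, because $V$ can be absorbed into its first matrix \cite{daniely}.

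For $0<p\le1/2$, a fixed function $f$ is {\em $p$-balanced at $\vbx$} if both events $f(U\vbx)\ge0$ and $f(U\vbx)\le0$ have probability at least $p$ over $U$. It is $p$-balanced {\em on a set} if this holds at every point of the set. An odd function is $\frac12$-balanced everywhere, provided that $n=1$ or that $d$ is even.

\subsubsection*{Threat Models}
A {\em threat model} is a nonempty compact set $T\ne\{0\}$ of inputs. We think of it as the set of inputs into which the adversary can turn some $\bx_0\in T$. A function $f$ is {\em robust on $T$} if $f>0$ throughout $T$ or $f<0$ throughout $T$. Thus, if $f$ is not robust, then either $f(\bx_0)=0$ or $\sign(f(\bx))\ne\sign(f(\bx_0))$ for some $\bx\in T$. The {\em Gaussian width}, the {\em normalized width} and the {\em relative diameter} of $T$ are
\[
w(T)=\E\max_{\bx\in T}\inner{\bg,\bx},\qquad \omega(T)=\frac{w(T)}{\max_{\bx\in T}\|\bx\|},\qquad r(T)=\frac{\mathrm{diam}(T)}{\max_{\bx\in T}\|\bx\|}.
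\]
The perturbations are {\em imperceptible} when $r(T)=o(1)$.

\section{Main Results}
We begin with imperceptible perturbations, for which the answer is sharp.

\begin{theorem}\label{thm:sharp}
Let $f:\reals^d\to\reals$ be an invariant random function, let $T$ be a threat model with $r(T)\le r$, where $0<r\le1/2$, and let $p=\Phi(-b)$ with $b\ge0$. Then
\[
\Pr\left(f\text{ is $p$-balanced and robust on }T\right)\le2\Phi(b-\omega(T))+C\sqrt r\log^{3/4}\frac1{pr}.
\]
In particular, an odd network on $\reals^d$ with a regular first layer, of any depth and width, is robust on $T$ with probability at most
\[
2\Phi(-\omega(T))+C\sqrt r\log^{3/4}(1/r).
\]
Conversely, $\bx\mapsto\inner{\bg,\bx}$ is robust on $T$ with probability at least $2\Phi(-\omega(T))-Cr\sqrt{\log(1/r)}$.
\end{theorem}

The error terms depend neither on the dimension nor on the number of points in $T$. Hence an imperceptible threat model fools all invariant odd networks with probability $1-o(1)$ if and only if $\omega(T)\to\infty$. The table lists some examples for $\bx_0\in\{\pm1\}^d$, with $d\to\infty$ and $r(T)=o(1)$.
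\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
The adversary may & $\omega(T)$, up to a factor $1+o(1)$ & critical budget\\ \hline
add a vector of $\ell^2$ norm $\le\epsilon$ & $\epsilon$ & $\epsilon\asymp1$\\
add a vector of $\ell^\infty$ norm $\le\epsilon$ & $\epsilon\sqrt{2d/\pi}$ & $\epsilon\asymp1/\sqrt d$\\
add a vector of $\ell^1$ norm $\le\epsilon$ & $\epsilon\sqrt{2\log(d)/d}$ & $\epsilon\asymp\sqrt{d/\log d}$\\
flip up to $k$ coordinates of its choice & $2k\sqrt{2\log(d/k)/d}$ & $k\asymp\sqrt{d/\log d}$\\
flip any subset of $k$ prescribed coordinates & $k\sqrt{2/(\pi d)}$ & $k\asymp\sqrt d$
\end{tabular}
\end{center}
Euclidean isoperimetry gives the first row. Together with invariance it gives the next two up to a factor $\sqrt{\log d}$, but it says nothing about finite sets such as the last two. By the fourth row, for every invariant odd network the Hamming distance to a change of sign is asymptotically dominated by $\frac{|Z|}{2}\sqrt{d/\log d}$, where $Z\sim N(0,1)$. The mean of this variable, $\sqrt{d/(2\pi\log d)}$, is the value obtained in \cite{dkl19} from a first moment computation for infinitely wide ReLU networks.

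If we give up the sharp constant, the diameter can be arbitrary and the bound becomes exponentially small.

\begin{theorem}\label{thm:general}
Let $f:\reals^d\to\reals$ be an invariant random function. For every threat model $T$ and $0<p\le1/2$,
\[
\Pr\left(f\text{ is $p$-balanced and robust on }T\right)\le\frac Cp\,e^{-c\,\omega(T)^2}.
\]
\end{theorem}

Neither theorem requires the network to be untrained. Call a learning algorithm with continuous outputs {\em equivariant} if applying a rotation $V$ to all training inputs changes the law of its output from that of $f$ to that of $f(V^{-1}\cdot)$. The standard example is (stochastic) gradient descent on a network whose first layer is fully connected and regular at initialization, with any loss, step sizes, weight decay and number of steps (see e.g. \cite{lza}).

\begin{corollary}\label{cor:trained}
Let $y:\sphere^{d-1}\to\{\pm1\}$ be any measurable labeling with mean zero. Draw $U$, and let $f$ be the output of an equivariant algorithm on any number of i.i.d. examples $(\bx,y(U^{-1}\bx))$, with $\bx$ uniform. Then, for every threat model $T\subseteq\sphere^{d-1}$, the probability that $f$ has test error at most $\frac12-p$ and is robust on $T$ obeys the upper bound of Theorem \ref{thm:general}, and that of Theorem \ref{thm:sharp} when $r(T)\le r\le 1/2$.
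\end{corollary}

Here the fault may lie with the algorithm and not with the task. Suppose that $y$ is a half-space and that the adversary controls the signs of the first $k$ coordinates of a random test point, where $\sqrt d\ll k\ll d$. Deleting these coordinates from the normal vector gives a classifier with error $o(1)$ that the adversary cannot affect. Yet $\omega\to\infty$, so an equivariant algorithm with accuracy at least $0.51$ has robust accuracy $o(1)$, regardless of the size of the network and of the sample.

A convolutional network is not invariant under rotations of the entire input space. Nevertheless, the same parameter governs it.

\begin{theorem}\label{thm:relu}
Fix $l$, $k$ and $\alpha>0$. Let $\Psi$ be a composition of $l$ independent Xavier convolutional ReLU layers on $(\reals^d)^n$. Assume that each layer has stride at most its kernel size and kernel size at most $k$, and that the numbers of channels $d=d_0,d_1,\ldots,d_l$ satisfy $d_v\ge\alpha d_{v-1}$. Let $f=h\circ\Psi$, where $h$ is an independent odd network whose first layer is fully connected and regular. Then, for every threat model $T\subset(\reals^d)^n$,
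\[
\Pr(f\text{ is robust on }T)\le Ce^{-c\,\omega(T)^2}+C\sum_{v=1}^le^{-cd_v}.
\]
If $h$ is a linear Xavier layer, this probability is also at least $1-C\sqrt{\omega(T)}-C\sum_{v=1}^le^{-cd_v}$. The constants depend only on $l,k,\alpha$.
\end{theorem}

The input may have a single channel, and no relation between $n$ and the numbers of channels is needed. The critical budgets in the table therefore hold for such networks, with the full input dimension $nd$ in place of $d$.

Finally, consider a convolutional first layer followed by an {\em arbitrary} odd network. The later layers may ignore all positions but one, so $\omega(T)$ is no longer the right parameter. We can still treat the $\ell^\infty$ adversary almost optimally.

\begin{theorem}\label{thm:infty}
Let $f:(\reals^d)^n\to\reals$ be an invariant random function. Fix $\vbx=(\bx_1,\ldots,\bx_n)\neq0$ and $\tau\ge1$, let $R=\max_i\|\bx_i\|$, and let
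\[
T=\left\{\vby\;:\;\|\vby-\vbx\|\le\frac{\tau\|\vbx\|_\spec}{\sqrt d}\ \text{ and }\ \|\vby-\vbx\|_\infty\le\frac{\tau\log^2(nd)+\tau^2}{d}\,R\right\}.
\]
The probability that $f$ is $p$-balanced at $\vbx$ and robust on $T$ is at most $C/(p\tau)$. In particular, if $d$ is even, an odd network of any depth and width with a regular convolutional first layer is robust on $T$ with probability at most $C/\tau$.
\end{theorem}

The first constraint defining $T$ is, up to a constant, the guarantee of \cite{daniely}, whose argument allows an entry to move by $R/\sqrt d$. That is the size of a typical entry. Theorem \ref{thm:infty} gains a further factor of nearly $\sqrt d$. The network $\vby\mapsto\inner{\bg,\by_i}$, where $\|\bx_i\|=R$, shows that the $\ell^\infty$ bound is optimal up to the logarithms.

\section{Isoperimetric Inequalities for Arbitrary Shapes}
L\'evy's isoperimetric inequality says that, among sets of a given measure, a cap is the most likely to be missed by a randomly rotated ball. Our first two inequalities replace the ball by an arbitrary configuration of points. They concern the points themselves and not a neighborhood of them. This is essential, as a neighborhood of radius $\gg1/\sqrt d$ of a single point already meets every set of constant measure with high probability.

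In both theorems, $\bt_1,\ldots,\bt_N\in\sphere^{d-1}$ have Gaussian width $w$, the Borel sets $B_1,\ldots,B_N\subseteq\sphere^{d-1}$ have measure at least $p=\Phi(-b)$ with $b\ge0$, and
\[
P_{\rm miss}=\Pr\left(U\bt_i\notin B_i\text{ for all }i\right).
\]

\begin{theorem}\label{thm:iso_sharp}
If $0<r\le1/2$ and $\|\bt_i-\bt_j\|\le r$ for all $i,j$, then $P_{\rm miss}\le\Phi(b-w)+C\sqrt r\log^{3/4}\frac1{pr}$.
\end{theorem}

\begin{theorem}\label{thm:iso_general}
For arbitrary $\bt_1,\ldots,\bt_N$ we have $P_{\rm miss}\le\frac Cpe^{-cw^2}$.
\end{theorem}

The third inequality concerns general subsets of the group. Concentration on $\so(d)$ moves a typical $U$ into a given set by a rotation at Frobenius distance $O(1/\sqrt d)$ from the identity. We show that this rotation can be spread out with respect to any prescribed list of directions.

\begin{theorem}\label{thm:iso_entry}
Let $A\subseteq\so(d)$ be a Borel set with $\mu(A)\ge p$, let $\ba_1,\bb_1,\ldots,\ba_m,\bb_m$ be unit vectors with $m\ge2$, and let $\tau\ge1$. With probability at least $1-C/(p\tau)$ over $U$ there is $V\in\so(d)$ such that
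\[
UV\in A,\qquad\|V-I\|\le\frac\tau{\sqrt d},\qquad\max_k|\inner{\ba_k,(V-I)\bb_k}|\le\frac{\tau\log(m)\log(d)+\tau^2}{d}.
\]
\end{theorem}

Besides Gaussian concentration, we use three facts about a finite centered Gaussian family $(G_i)$, all found in \cite[Chapters 7--8]{vershynin}. Let $(X_i)$ be another centered family.
\begin{itemize}
\item (Sudakov--Fernique) If $X$ is Gaussian and $\|X_i-X_j\|_{L^2}\le\|G_i-G_j\|_{L^2}$ for all $i,j$, then $\E\max X_i\le\E\max G_i$.
\item (Talagrand) If $\|X_i-X_j\|_{\psi_2}\le\|G_i-G_j\|_{L^2}$ for all $i,j$, then $\E\max X_i\le C\,\E\max G_i$.
\item (Sudakov) If $N$ of the $G_i$ are $\epsilon$-separated in $L^2$, then $\epsilon\sqrt{\log N}\le C\,\E\max G_i$.
\end{itemize}

\subsection{Heat flow on $\so(d)$}\label{sec:heat}
Equip the antisymmetric $d\times d$ matrices with the inner product $\inner{Y,Z}=\sum_{i<j}Y_{ij}Z_{ij}$ and the norm $|Y|=\|Y\|/\sqrt2$. We identify them with $2$-vectors through $\ba\wedge\bb=\ba\bb^\top-\bb\ba^\top$, so that $\inner{\ba\wedge\bb,Y}=\inner{\ba,Y\bb}$. For $\by\in\reals^d$, the $3$-vector $Y\wedge\by$ satisfies
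\begin{equation}\label{eq:wedge}
|Y\wedge\by|^2=|Y|^2\|\by\|^2-\|Y\by\|^2,
\end{equation}
as one checks by taking $\by$ parallel to the first basis vector. The gradient of $F:\so(d)\to\reals$ is the antisymmetric matrix defined by $\inner{\nabla F(U),Y}=\frac{d}{d\theta}F(Ue^{\theta Y})|_{\theta=0}$. Let $\cl$ be the corresponding Laplacian, so that $\E[F\,\cl G]=-\E\inner{\nabla F,\nabla G}$, and let $P_s=e^{s\cl}$. The operators $P_s$ commute with left and right translations.

Fix $0<\eta<1/2$ and functions $\phi_i:\so(d)\to[\eta,1-\eta]$ such that $\phi_i(U)$ depends only on $U\bt_i$. For $s>0$ put
\[
z_i=\Phi^{-1}(P_s\phi_i),\qquad\xi_i=\nabla z_i.
\]
The heat equation reads $\partial_sz_i=\cl z_i-z_i|\xi_i|^2$. Integrating by parts, we get for every smooth $K:\reals^N\to\reals$
\begin{equation}\label{eq:flow}
\frac{d}{ds}\E K(z)=-\E\left[\sum_iz_i\,\partial_iK(z)\,|\xi_i|^2+\sum_{i,j}\partial_i\partial_jK(z)\inner{\xi_i,\xi_j}\right].
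\end{equation}
The $z_i$ are uniformly bounded, and they converge in $L^2$ to $\Phi^{-1}(\phi_i)$ as $s\to0$ and to $\Phi^{-1}(\E\phi_i)$ as $s\to\infty$. So $\E K(z)$ has the corresponding limits.

Like $\phi_i$, the function $z_i$ is invariant under right multiplication by the stabilizer of $\bt_i$. Hence $z_i(U)=\zeta_i(U\bt_i)$ for a smooth function $\zeta_i$ on the sphere, and
\begin{equation}\label{eq:form}
\xi_i=\bv_i\wedge\bt_i,\qquad\text{where }\ \bv_i=U^\top\nabla\zeta_i(U\bt_i)\perp\bt_i.
\end{equation}
In particular $\xi_i\wedge\bt_i=0$ for all $i$. Together with \eqref{eq:wedge} this gives
\begin{equation}\label{eq:gap}
|\xi_i-\xi_j|\ge|(\xi_i-\xi_j)\wedge\bt_j|=|\xi_i\wedge\bt_j|=|\xi_i\wedge(\bt_i-\bt_j)|.
\end{equation}
The right hand side vanishes when $\bv_i$ lies in the plane of $\bt_i$ and $\bt_j$. This degeneracy has no Gaussian counterpart, and it is the obstacle in the next two proofs.

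\subsection{Proof of Theorem \ref{thm:iso_sharp}}
Let $\beta=(1+\log N)/r$. For $z\in\reals^N$ define
\[
M(z)=\E_\bg\,\frac1\beta\log\sum_ie^{\beta(z_i+\inner{\bg,\bt_i})},\qquad q_i(\bg)=\frac{e^{\beta(z_i+\inner{\bg,\bt_i})}}{\sum_je^{\beta(z_j+\inner{\bg,\bt_j})}}.
\]
Note that
\begin{equation}\label{eq:M}
\min_iz_i+w\le M(z)\le\max_iz_i+w+r.
\end{equation}
Let $\pi_i=\E q_i=\partial_iM(z)$ and $\kappa_{ij}=\beta\,\E q_iq_j$. For vectors $u_1,\ldots,u_N$ in a Euclidean space, write
\[
\bar u=\sum_i\pi_iu_i,\qquad\ce(u)=\sum_{i,j}\partial_i\partial_jM(z)\inner{u_i,u_j}=\frac12\sum_{i,j}\kappa_{ij}|u_i-u_j|^2.
\]
We need two deterministic lemmas. The first will force the $\xi_i$ to be close to their mean $\bar\xi$. The second exploits the fact that a single matrix $\bar\xi$ cannot be degenerate for a significant part of the pairs $(i,j)$.

\begin{lemma}\label{lem:poincare}
For all $z$ and $u$ we have $\sum_i\pi_i|u_i-\bar u|^2\le3r\,\ce(u)$.
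\end{lemma}

\begin{lemma}\label{lem:key}
Suppose that $1\le L\le\frac1{36r}$, $w\le L$ and $z\in[-L,L]^N$, and let $\epsilon=16L^{3/2}\sqrt r$. If the antisymmetric matrices $\xi_i$ satisfy $\xi_i\wedge\bt_i=0$, then
\[
\ce(\xi)+\sum_i\pi_iz_i|\xi_i|^2\ge(M(z)-\epsilon)\,|\bar\xi|^2.
\]
\end{lemma}

Let us first deduce the theorem. Put $\ell=\sqrt{2\log(1/r)}$, so that $\Phi(-\ell)\le r$. Deleting a point can only increase $P_{\rm miss}$, and it lowers $w$ by at most $r$. If $w>b+\ell+1$, we can therefore delete points until $w\in[b+\ell,b+\ell+1]$, and then $\Phi(b-w)\le r$ is absorbed by the error term. So we may assume that $w\le b+\ell+1$. Let $L=b+2\ell+1$. Since $p\le e^{-b^2/2}$, we have $L\le C\sqrt{\log(1/(pr))}$. We may also assume that $Lr\le1/36$, since otherwise $L^{3/2}\sqrt r\ge1/6$ and the theorem is trivial.

Apply \eqref{eq:flow} with
\[
\eta=\Phi(-L),\qquad\phi_i(U)=\eta+(1-2\eta)1[U\bt_i\in B_i],\qquad K(z)=\Phi(M(z)-\epsilon).
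\]
Then $|z_i|\le L$ at all times, and Lemma \ref{lem:key} gives
\[
\frac d{ds}\E K(z)=-\E\left[\varphi(M(z)-\epsilon)\left(\sum_i\pi_iz_i|\xi_i|^2+\ce(\xi)-(M(z)-\epsilon)|\bar\xi|^2\right)\right]\le0.
\]
We compare the two ends of the flow using \eqref{eq:M}. Since $p\le1/2$ we have $\E\phi_i\ge p$, so the limit at $s=\infty$ is at least $\Phi(w-b-\epsilon)$. At $s=0$, on the event defining $P_{\rm miss}$, all the $z_i$ equal $-L$ and $K(z)\le\Phi(w-L)\le r$. Hence $\Phi(w-b-\epsilon)\le1-P_{\rm miss}+r$, and so
\[
P_{\rm miss}\le\Phi(b-w+\epsilon)+r\le\Phi(b-w)+\epsilon+r.
\]
This is the required bound. It remains to prove the two lemmas.

\subsubsection{Proof of Lemma \ref{lem:poincare}}
Summing over coordinates, we may assume that the $u_i$ are scalars. Write $\var_q$ and $\cov_q$ for the variance and covariance over a random index with law $q(\bg)$. Let
\[
\tilde u(\bg)=\sum_iq_i(\bg)u_i,\qquad\delta(\bg)=\sum_iq_i(\bg)\bt_i-\bt_1.
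\]
Then $\|\delta\|\le r$. Since $\nabla q_i=\beta q_i\sum_jq_j(\bt_i-\bt_j)$, the Jacobian of $\delta$ is $H=\beta\cov_q(\bt)$, and $\nabla\tilde u=\beta\cov_q(u,\bt)$. Also, $\ce(u)=\beta\,\E\var_q(u)$. By the law of total variance,
\[
\sum_i\pi_i(u_i-\bar u)^2=\ce(u)/\beta+\var(\tilde u).
\]
As $1/\beta\le r$, it suffices to show that $\var(\tilde u)\le2r\ce(u)$.

Let $\psi$ be a polynomial on $\reals^d$ and let $\chi=\inner{\bg,\nabla\psi}-\Delta\psi$. Gaussian integration by parts gives $\E[F\chi]=\E\inner{\nabla F,\nabla\psi}$ for smooth $F$ whose gradient grows polynomially, as well as Bochner's identity
\[
\E\chi^2=\E\|\nabla\psi\|^2+\E\|\nabla^2\psi\|^2.
\]
Taking $F=\inner{\delta,\nabla\psi}$, and using Cauchy--Schwarz and Bochner's identity,
\[
\E\inner{\nabla\psi,H\nabla\psi}=\E\left[\chi\inner{\delta,\nabla\psi}\right]-\E\inner{\delta,\nabla^2\psi\,\nabla\psi}\le2r\,\E\chi^2.
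\]
Taking $F=\tilde u$, and using Cauchy--Schwarz over both the index and $\bg$,
\[
\E[\tilde u\chi]=\beta\,\E\cov_q(u,\inner{\bt,\nabla\psi})\le\sqrt{\ce(u)}\sqrt{\E\inner{\nabla\psi,H\nabla\psi}}\le\sqrt{2r\ce(u)}\sqrt{\E\chi^2}.
\]
The map $\psi\mapsto\chi$ multiplies a Hermite polynomial by its degree. So $\chi$ ranges over all polynomials of mean zero, which are dense among the $L^2$ functions of mean zero. Hence $\var(\tilde u)\le2r\ce(u)$. \qed

\subsubsection{Proof of Lemma \ref{lem:key}}
Since the $\bt_i$ are unit vectors, Gaussian integration by parts gives
\[
\gamma_i:=\E[q_i\inner{\bg,\bt_i}]=\sum_j\kappa_{ij}\inner{\bt_i,\bt_i-\bt_j}=\frac12\sum_j\kappa_{ij}\|\bt_i-\bt_j\|^2.
\]
Let $\gamma=\sum_i\gamma_i$, so that $0\le\gamma\le w\le L$. The soft maximum in the definition of $M$ equals $\sum_iq_i(z_i+\inner{\bg,\bt_i})$ plus $1/\beta$ times the entropy of $q$. Therefore
\begin{equation}\label{eq:M_upper}
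M(z)\le\bar z+\gamma+r.
\end{equation}
Put $a=|\bar\xi|$ and $\nu=\left(\sum_i\pi_i|\xi_i-\bar\xi|^2\right)^{1/2}$. By \eqref{eq:gap} and \eqref{eq:wedge}, with $\by=\bt_i-\bt_j$,
\[
|\xi_i-\xi_j|^2\ge|\bar\xi\wedge\by+(\xi_i-\bar\xi)\wedge\by|^2\ge a^2\|\by\|^2-\|\bar\xi\by\|^2-2a|\xi_i-\bar\xi|\,\|\by\|^2.
\]
Multiply by $\kappa_{ij}/2$ and sum over $i,j$. With $H$ and $\delta$ as in the previous proof, we have $\E H=\frac12\sum_{i,j}\kappa_{ij}(\bt_i-\bt_j)(\bt_i-\bt_j)^\top$, so
\[
\ce(\xi)\ge\gamma a^2-\mathrm{tr}\left(\bar\xi\,(\E H)\,\bar\xi^\top\right)-2a\sum_i\gamma_i|\xi_i-\bar\xi|.
\]
For a unit vector $\be$ we have $\inner{\be,(\E H)\be}=\E[\inner{\be,\bg}\inner{\be,\delta}]\le r$. So the trace is at most $r\|\bar\xi\|^2=2ra^2$. To bound the last sum, let $S=\max_i\inner{\bg,\bt_i}$. It is $1$-Lipschitz in $\bg$, so $\E S^2\le w^2+1\le2L^2$, and
\[
\sum_i\gamma_i|\xi_i-\bar\xi|\le\E\left[S\sum_iq_i|\xi_i-\bar\xi|\right]\le\sqrt2L\nu.
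\]
We now have two lower bounds, the second being Lemma \ref{lem:poincare}:
\begin{equation}\label{eq:two}
\ce(\xi)\ge(\gamma-2r)a^2-3La\nu\qquad\text{and}\qquad\ce(\xi)\ge\frac{\nu^2}{3r}.
\end{equation}
Expanding $|\xi_i|^2$ around $\bar\xi$ and using $|z_i|\le L$, we also have
\begin{equation}\label{eq:z}
\sum_i\pi_iz_i|\xi_i|^2\ge\bar za^2-2La\nu-L\nu^2.
\end{equation}
Let $\theta=6\sqrt{Lr}\le1$. Average the two bounds in \eqref{eq:two} with weights $1-\theta$ and $\theta$, and add \eqref{eq:z}. Since $\frac\theta{3r}-L\ge\sqrt{L/r}$, we obtain
\begin{align*}
\ce(\xi)+\sum_i\pi_iz_i|\xi_i|^2&\ge(\bar z+\gamma-\theta L-2r)a^2-5La\nu+\sqrt{L/r}\,\nu^2\\
&\ge\left(\bar z+\gamma-6L^{3/2}\sqrt r-2r-\tfrac{25}4L^{3/2}\sqrt r\right)a^2,
\end{align*}
where the last step minimizes over $\nu$. By \eqref{eq:M_upper} and $r\le L^{3/2}\sqrt r$, this is at least $(M(z)-\epsilon)a^2$. \qed

\subsection{Proof of Theorem \ref{thm:iso_general}}
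Here we rule out degenerate pairs by a union bound, after reducing the number of points. Since $w^2\le d$, we may assume that $d$ exceeds any given constant. We may also assume that $w>0$.

\begin{lemma}\label{lem:subset}
If $d$ is large enough, some subset of at most $e^{d/24}$ of the $\bt_i$ has Gaussian width at least $cw$.
\end{lemma}
\begin{proof}
Let $\lambda>0$ be a small constant, and split the coordinates into $O(1/\lambda)$ blocks of size at most $\lambda d$. The width $w$ is at most the sum of the widths of the projections to the blocks. So one projection has width $w'\ge c\lambda w$. Take a maximal $\epsilon$-separated subset of this projection, with $\epsilon=w'/(2\sqrt{\lambda d})$. Its width is at least $w'-\epsilon\sqrt{\lambda d}=w'/2$. By Sudakov's inequality it has at most $e^{C\lambda d}$ points, which is at most $e^{d/24}$ for a suitable $\lambda$. Now choose one preimage of each point. This does not decrease the width, by Jensen's inequality.
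\end{proof}

Discard the other points, and let $\rho_{ij}=\inner{\bt_i,\bt_j}$. The matrix $((3+\rho_{ij}^2)/4)_{i,j}$ is positive semidefinite with unit diagonal. Let $G$ be a centered Gaussian vector with this covariance, so that $\E(G_i-G_j)^2=(1-\rho_{ij}^2)/2$. The centered variables $X_i=|\inner{\bg,\bt_i}|-\sqrt{2/\pi}$ satisfy
\[
\|X_i-X_j\|_{\psi_2}\le C\min_\pm\|\bt_i\pm\bt_j\|\le C'\|G_i-G_j\|_{L^2}.
\]
So Talagrand's comparison gives $\E\max_iG_i\ge cw-C$.

Keep only one index from each class of points that are equal up to sign. This does not change $\max_iG_i$, and now $|\rho_{ij}|<1$ for $i\ne j$. Next, replace the covariance of $G$ by a convex combination of it and the identity, with a tiny positive weight on the identity. By Sudakov--Fernique this does not decrease $\E\max_iG_i$. The new covariance $\Sigma$ is positive definite, has unit diagonal, and satisfies
\[
0<1-\Sigma_{ij}\le(1-\rho_{ij}^2)/3\qquad(i\ne j).
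\]

Let $K(z)=\Pr(G_i\le z_i\text{ for all }i)$, and denote its partial derivatives by subscripts. Conditioning on $G_i$ gives
\[
K_i(z)=\varphi(z_i)\Pr\left(G_j-\Sigma_{ij}G_i\le z_j-\Sigma_{ij}z_i\text{ for all }j\ne i\right).
\]
The second factor is constant in the direction of the $i$'th column of $\Sigma$, so $\sum_j\Sigma_{ij}K_{ij}=-z_iK_i$. For $i\ne j$, the derivative $K_{ij}$ lies between $0$ and the density of $(G_i,G_j)$ at $(z_i,z_j)$, which is at most $\varphi(z_i)(1-\Sigma_{ij}^2)^{-1/2}$. Hence
\begin{equation}\label{eq:Kij}
0\le(1-\Sigma_{ij})K_{ij}\le\varphi(z_i).
\end{equation}

Apply \eqref{eq:flow} with this $K$ and with $\phi_i(U)=\eta+(1-2\eta)1[U\bt_i\notin B_i]$. Eliminating $z_iK_i+K_{ii}$, and using the symmetry of $K_{ij}$, we get
\begin{equation}\label{eq:flow2}
\frac d{ds}\E K(z)=\E\sum_{i\ne j}K_{ij}\left(\Sigma_{ij}|\xi_i|^2-\inner{\xi_i,\xi_j}\right)=\E\sum_{i\ne j}K_{ij}\left(\frac12|\xi_i-\xi_j|^2-(1-\Sigma_{ij})|\xi_i|^2\right).
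\end{equation}
By \eqref{eq:wedge}, \eqref{eq:form} and \eqref{eq:gap}, we have $|\xi_i|=\|\bv_i\|$ and
\[
|\xi_i-\xi_j|^2\ge(1-\rho_{ij}^2)\|\bv_i\|^2-\inner{\bv_i,\bt_j}^2.
\]
So the $(i,j)$ term in the last sum of \eqref{eq:flow2} is nonnegative outside the event
\[
D_{ij}=\left\{\inner{\bv_i,\bt_j}^2>\tfrac13(1-\rho_{ij}^2)\|\bv_i\|^2\right\}.
\]
On $D_{ij}$ it is at least $-\varphi(z_i)|\xi_i|^2$, by \eqref{eq:Kij}.

If $Q\in\so(d)$ fixes $\bt_i$, then replacing $U$ by $UQ$ preserves $z_i$ and replaces $\bv_i$ by $Q^\top\bv_i$. Thus, given $z_i$ and $\|\bv_i\|$, the vector $\bv_i$ is uniform on a sphere in $\bt_i^\perp$. The projection of $\bt_j$ to $\bt_i^\perp$ has squared length $1-\rho_{ij}^2$. So the conditional probability of $D_{ij}$ is at most $2e^{-(d-1)/6}$, by the usual bound on the measure of a cap. Therefore
\[
\frac d{ds}\E K(z)\ge-2Ne^{-(d-1)/6}\sum_i\E\left[\varphi(z_i)|\xi_i|^2\right]=-2Ne^{-(d-1)/6}\sum_i\frac d{ds}\E\varphi(z_i).
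\]
The equality is \eqref{eq:flow} for the function $\varphi$, which satisfies $z\varphi'+\varphi''=-\varphi$. Integrate over $s$, using $0\le\varphi\le1/2$. At $s=0$ we have $\E K(z)\ge(1-N\eta)P_{\rm miss}$. At $s=\infty$ we have $z_i\le b$, because $\E\phi_i\le1-p$. Letting $\eta\to0$ gives
\[
P_{\rm miss}\le\Pr\left(\max_iG_i\le b\right)+N^2e^{-(d-1)/6}.
\]
The second term is at most $2e^{-d/12}\le2e^{-w^2/12}$. Write $w_G=\E\max_iG_i\ge\max(0,cw-C)$. By Gaussian concentration, the first term is at most
\[
e^{-(w_G-b)_+^2/2}\le e^{b^2/2-w_G^2/4}\le\frac1pe^{-w_G^2/4}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:iso_entry}}
Let $\Lambda=\log(m)\log(d)$, and define a norm on antisymmetric matrices by
\[
\|Y\|_*=\max\left\{\sqrt d\,\|Y\|,\ \frac d\Lambda\max_k|\inner{\ba_k,Y\bb_k}|\right\}.
\]

\begin{lemma}\label{lem:spread}
For every measurable $\phi:\so(d)\to[0,1]$ we have $\int_0^\infty\E\|\nabla P_s\phi\|_*\,ds\le C$.
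\end{lemma}

The theorem follows from the lemma by duality. Define the length of a piecewise smooth path $U_\theta$ as $\int\|U_\theta^{-1}\dot U_\theta\|_*\,d\theta$, and let $F(U)$ be the infimum of the lengths of paths from $U$ to $A$. The function $F$ is Lipschitz and vanishes on $A$. At almost every point it satisfies $|\inner{\nabla F,Y}|\le\|Y\|_*$ for all $Y$. With $\phi=1_A$,
\[
\mu(A)\,\E F=\int_0^\infty\frac d{ds}\E[F\cdot P_s\phi]\,ds=-\int_0^\infty\E\inner{\nabla F,\nabla P_s\phi}\,ds\le C.
\]
By Markov's inequality, $F(U)<\tau$ with probability at least $1-C/(p\tau)$. In this case there is a path $UV_\theta$, $0\le\theta\le1$, that ends in $A$, with $V_0=I$, $\dot V_\theta=V_\theta Y_\theta$ and $\int\|Y_\theta\|_*\,d\theta\le\tau$. Along the whole path $\|V_\theta-I\|\le\tau/\sqrt d$. Writing $\dot V_\theta=Y_\theta+(V_\theta-I)Y_\theta$, we get
\[
|\inner{\ba_k,(V_1-I)\bb_k}|\le\int_0^1\left(|\inner{\ba_k,Y_\theta\bb_k}|+\frac{\tau}{\sqrt d}\|Y_\theta\|\right)d\theta\le\frac{\tau\Lambda+\tau^2}d,
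\]
as required.

\subsubsection{Proof of Lemma \ref{lem:spread}}
We use the following facts from representation theory (e.g. \cite{gw}). The irreducible representations of $\so(d)$ are indexed by integer highest weights $\lambda_1\ge\lambda_2\ge\ldots\ge|\lambda_{\lfloor d/2\rfloor}|$, with all entries nonnegative if $d$ is odd. On the corresponding matrix coefficients, $-\cl$ acts as the scalar $\sum_i\lambda_i(\lambda_i+d-2i)$, which is at least $(d-1)\lambda_1$. Every weight of the representation has all its entries in $[-\lambda_1,\lambda_1]$.

By the Peter--Weyl theorem, this has two consequences. First, the nonzero eigenvalues of $-\cl$ are at least $d-1$. Second, let $Y=\ba\wedge\bb$ with $\ba,\bb$ orthonormal, so that $e^{\theta Y}$ is a plane rotation by the angle $\theta$, and write $\partial_YF=\inner{\nabla F,Y}$. Then $L^2(\mu)$ has an orthonormal basis of functions $F$ such that
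\begin{equation}\label{eq:freq}
F(Ue^{\theta Y})=e^{\mathrm{i}j\theta}F(U)\quad\text{and}\quad-\cl F=\lambda F,\qquad\text{with }j\in\mathbb Z\text{ and }\lambda\ge(d-1)|j|.
\end{equation}

Put $u=(d-1)s$. The first consequence gives
\begin{equation}\label{eq:L2}
\E|\nabla P_s\phi|\le\sup_{\lambda\ge d-1}\sqrt\lambda\,e^{-\lambda s}\le\sqrt{d/u}\;e^{-u/2}.
\end{equation}
Hence $\int_0^\infty\E\|\nabla P_s\phi\|\,ds\le C/\sqrt d$, which accounts for the first term in $\|\cdot\|_*$.

For the second term, note that $\ba_k\wedge\bb_k=c_kY_k$, where $|c_k|\le1$ and $Y_k$ is as above. So $|\inner{\ba_k,(\nabla F)\bb_k}|\le|\partial_{Y_k}F|$. Let $J=\lceil2\log(m)/u\rceil$, and let $Q_k$ be convolution along the circles $\theta\mapsto Ue^{\theta Y_k}$ with the de la Vall\'ee Poussin kernel of order $J$. This kernel has $L^1$ norm at most $3$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|j|\le J$, and vanish for $|j|\ge2J$. On every circle, $Q_kP_s\phi$ is a trigonometric polynomial of degree at most $2J$ that is bounded by $3$. Bernstein's inequality thus gives $|\partial_{Y_k}Q_kP_s\phi|\le6J$ everywhere. For the remainder, \eqref{eq:freq} gives
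\[
\|\partial_{Y_k}(I-Q_k)P_s\phi\|_{L^2}\le\sup_{j>J}je^{-ju}\le\frac{e^{-Ju/2}}u\le\frac1{mu}.
\]
Summing the remainders over $k$, we get
\[
\E\max_k|\partial_{Y_k}P_s\phi|\le6J+\frac1u\le6+\frac{12\log(m)+1}u.
\]
The integral of this bound over $1/d\le u\le\log d$ is at most $C\Lambda$. For the other values of $u$ we use $|\partial_{Y_k}F|\le|\nabla F|$ and \eqref{eq:L2}, whose integral over these values is at most $4$. Since $ds=du/(d-1)$, we conclude that $\int_0^\infty\E\max_k|\partial_{Y_k}P_s\phi|\,ds\le C\Lambda/d$. \qed

\section{Proof of the Main Results}
As in \cite{daniely}, we move the randomness from the function to a rotation. If $f$ is invariant and $U$ is independent of $f$, then $f_U=f(U\,\cdot)$ has the law of $f$. Moreover, $f_U$ is $p$-balanced at a point if and only if $f$ is. So, for the upper bounds in Theorems \ref{thm:sharp}, \ref{thm:general} and \ref{thm:infty}, it suffices to fix a $p$-balanced $f$ and to bound the probability over $U$ that $f_U$ is robust.

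\begin{proof}[Proof of Theorems \ref{thm:sharp} and \ref{thm:general}]
Rescale so that $\max_{\bx\in T}\|\bx\|=1$. Take finitely many nonzero points $\bx_1,\ldots,\bx_N\in T$, and let
\[
\bt_i=\frac{\bx_i}{\|\bx_i\|},\qquad B_i=\left\{\bt\in\sphere^{d-1}:f(\|\bx_i\|\bt)\le0\right\}.
\]
Each $B_i$ has measure at least $p$, and if $f_U>0$ on $T$ then $U\bt_i\notin B_i$ for all $i$. We have
\[
\|\bx_i-\bx_j\|^2=(\|\bx_i\|-\|\bx_j\|)^2+\|\bx_i\|\|\bx_j\|\|\bt_i-\bt_j\|^2.
\]
Comparing $\inner{\bg,\bx_i}$ with $Z\|\bx_i\|+\inner{\bg,\bt_i}$, where $Z\sim N(0,1)$ is independent of $\bg$, Sudakov--Fernique gives
\[
w(\{\bt_i\})\ge w(\{\bx_i\})-\min(r(T),1).
\]
In the setting of Theorem \ref{thm:sharp} we may assume that $r\le1/4$, as the statement is trivial otherwise. Then $0\notin T$, we have $\|\bt_i-\bt_j\|\le2r$, and $w(\{\bx_i\})$ can be made arbitrarily close to $\omega(T)$. So Theorem \ref{thm:iso_sharp} gives
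\[
\Pr(f_U>0\text{ on }T)\le\Phi(b-\omega(T))+C\sqrt r\log^{3/4}\frac1{pr}.
\]
In the setting of Theorem \ref{thm:general}, omitting the origin lowers the width by at most $1$. So $w(\{\bt_i\})$ can be made larger than $\omega(T)-3$, and Theorem \ref{thm:iso_general} bounds the same probability by $\frac Cpe^{-c\,\omega(T)^2}$. Applying the argument to $-f$ as well proves both upper bounds.

For the linear classifier, let $\bx_0\in T$ have norm $1$, and let $S=\max_{\bx\in T}\inner{\bg,\bx-\bx_0}$. This is an $r$-Lipschitz function of $\bg$ with mean $\omega(T)$. So $\Pr(S>\omega(T)+r\ell)\le r$ for $\ell=\sqrt{2\log(1/r)}$. The classifier is negative on $T$ when $\inner{\bg,\bx_0}<-S$, which has probability at least $\Phi(-\omega(T)-r\ell)-r$. It is positive on $T$ with the same probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trained}]
Rotating all training inputs by a fixed $V$ has the same effect on the law of the sample as replacing $U$ by $VU$, so it leaves that law unchanged. By equivariance, $f$ is invariant. If $f$ has test error at most $\frac12-p$, then it is correct on a set of measure at least $p$ in each class. It is therefore $p$-balanced on the sphere.
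\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infty}]
Apply Theorem \ref{thm:iso_entry} to each of the sets $A^\pm=\{V:\pm f(V\vbx)\le0\}$. Use the pairs $(\be_j,\bx_i/\|\bx_i\|)$, where $\be_j$ runs over the standard basis and $\bx_i$ over the nonzero columns of $\vbx$. There are at most $nd$ such pairs. With probability at least $1-C/(p\tau)$ we obtain rotations $V^\pm$ with $\pm f_U(V^\pm\vbx)\le0$. Both points $V^\pm\vbx$ lie in $T$. Indeed, $\|(V^\pm-I)\vbx\|\le\|V^\pm-I\|\,\|\vbx\|_\spec$, and the entries of $(V^\pm-I)\vbx$ are the numbers $\inner{\be_j,(V^\pm-I)\bx_i}$. Hence $f_U$ is not robust on $T$.
\end{proof}

Theorem \ref{thm:relu} needs one more ingredient, which is Lemma \ref{lem:relu} below.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
We may assume that $d_l\ge3$. Apply Lemma \ref{lem:relu} to one layer at a time. With probability at least $1-3\sum_ve^{-cd_v}$, the set $T'=\Psi(T)$ is a threat model with $c\,\omega(T)\le\omega(T')\le C\omega(T)$. Condition on such a $\Psi$. The function $h$ is odd, and its law is invariant under all rotations of its input space. So Theorem \ref{thm:general}, applied to $h$ and $T'$, gives the upper bound.

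Two points at distance $t$ have Gaussian width $t/\sqrt{2\pi}$, and so $r(T')\le\sqrt{2\pi}\,\omega(T')$. The lower bound therefore follows from the last part of Theorem \ref{thm:sharp} when $\omega(T)$ is below a small constant, and it is trivial otherwise.
\end{proof}

\section{Gaussian Width under Random ReLU Layers}
It remains to show that a random convolutional layer preserves the normalized width of any given set, up to constants.

\begin{lemma}\label{lem:relu}
Let $F$ be a Xavier convolutional ReLU layer with $d_1$ input channels, $d_2\ge\alpha d_1$ output channels, kernel size $k$ and stride at most $k$. For every threat model $T$, with probability at least $1-3e^{-cd_2}$ we have $F(T)\ne\{0\}$ and
\[
c\,\omega(T)\le\omega(F(T))\le C\omega(T).
\]
The constants depend only on $k$ and $\alpha$.
\end{lemma}

The layer may be far from injective. However, a stack of a few independent copies of it is bi-Lipschitz, a familiar property of wide ReLU layers (cf. \cite{puthawala}), and one of the copies must then retain a share of the width.

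\subsection{Proof of Lemma \ref{lem:relu}}
Since $\omega$ is scale invariant, we may assume that $W$ has standard Gaussian entries. Let $D=d_1k\le kd_2/\alpha$ be the dimension of a window. Every position belongs to at least one window and to at most $k$ windows. We claim that for every nonempty compact set $S$,
\begin{equation}\label{eq:keep}
\Pr\left(w(F(S))<c\sqrt{d_2}\,w(S)\right)\le e^{-cd_2}.
\end{equation}

Consider distinct $\by,\by'\in\reals^D$ with $\|\by\|\ge\|\by'\|$. Call $\ba\in\reals^D$ {\em good} for this pair if $\inner{\ba,\by}\ge\|\by\|$ and $\inner{\ba,\by-\by'}\ge\|\by-\by'\|$. In this case
\[
\sigma(\inner{\ba,\by})-\sigma(\inner{\ba,\by'})=\min\left(\inner{\ba,\by},\inner{\ba,\by-\by'}\right)\ge\|\by-\by'\|/2.
\]
Since $\inner{\by,\by-\by'}\ge0$, Slepian's inequality shows that a standard Gaussian vector is good with probability at least $\Phi(-1)^2>1/40$. The good vectors form an intersection of two half-spaces, and such sets have VC dimension $O(D)$. By the VC inequality \cite[Chapter 8]{vershynin}, there are universal constants $C_0,c_0$ with the following property. If $m\ge C_0D$ Gaussian rows are drawn, then with probability at least $1-e^{-c_0m}$ every pair $\by,\by'$ has at least $m/100$ good rows.

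Let $J=\lceil C_0k/\alpha\rceil$, let $F_1,\ldots,F_J$ be independent copies of $F$, and let $\tilde F=(F_1,\ldots,F_J)$. This is a layer with $m=Jd_2\ge C_0D$ rows. On the event above, summing over the windows gives $\|\tilde F(\vbx)-\tilde F(\vby)\|\ge\frac{\sqrt m}{20}\|\vbx-\vby\|$ for all $\vbx,\vby$. By Sudakov--Fernique,
\[
\sum_{j=1}^Jw(F_j(S))\ge w(\tilde F(S))\ge\frac{\sqrt{Jd_2}}{20}w(S).
\]
So the $J$ events $w(F_j(S))<\frac1{20}\sqrt{d_2/J}\,w(S)$ occur together with probability at most $e^{-c_0Jd_2}$. They are independent and equally likely, so each has probability at most $e^{-c_0d_2}$. This proves \eqref{eq:keep}.

Let $\vbx_0$ be a point of $T$ of maximal norm. Applying \eqref{eq:keep} to $S=T$ and to $S=\{0,\vbx_0\}$, we get with probability at least $1-2e^{-cd_2}$ that
\[
w(F(T))\ge c\sqrt{d_2}\,w(T)\qquad\text{and}\qquad\max_{\vbx\in T}\|F(\vbx)\|\ge c\sqrt{d_2}\,\|\vbx_0\|.
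\]
In addition, with probability at least $1-e^{-d_2/2}$ the spectral norm of $W$ is at most $\sqrt D+2\sqrt{d_2}$, and then $F$ is $C\sqrt{d_2}$-Lipschitz. By Sudakov--Fernique and $F(0)=0$, the reverse of both inequalities then holds with $C$ in place of $c$. Taking ratios proves the lemma. \qed

\end{document}
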